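# THE SINGULARITY THRESHOLD IN THE METHOD OF CONJUGATE GRADIENTS FOR INTEGER SYSTEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a nonsingular symmetric matrix of order $n$, let $b\ne0$, and consider the system

$$Ax=b. \tag{1}$$

Starting from $x_1=0$ and $r_1=p_1=b$, the method of conjugate gradients [1] forms

$$x_{k+1}=x_k+\frac{(r_k,p_k)}{(p_k,Ap_k)}\,p_k,\qquad r_{k+1}=b-Ax_{k+1}, \tag{2a}$$

$$p_{k+1}=r_{k+1}-\frac{(r_{k+1},Ap_k)}{(p_k,Ap_k)}\,p_k. \tag{2b}$$

When $A$ is indefinite the quotient

$$\rho_k=(p_k,Ap_k)/(p_k,p_k)$$

can be zero, and $p_k$ is then called *singular*. Luenberger [2] restored finite termination by completing each singular direction to a hyperbolic pair. In his experiments the matrices had integer entries of modulus at most 100, and singularity was decided by the test $|\rho_k|<10^{-4}$. He left open how the threshold ought to be chosen.

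For real data no positive threshold separates the singular directions from the others. For integer data of bounded size some threshold does, and we ask how large it can be. Throughout, the algorithm of [2] is run in exact arithmetic from $x_1=0$. Given a class of systems, let $\tau_k$ be the infimum of the nonzero values $|\rho_j|$, $j\le k$, that occur in the class. Thus $\tau_k$ is the largest threshold that makes no wrong decision in the first $k$ steps. Let $\Gamma_k$ be the supremum of the residual norms $\|r_j\|$, $j\le k$. We treat two classes.

In the first class the spectrum is confined. Fix integers $q_1>q_2\ge1$ and a number $B\ge2$, and put

$$m=\sqrt{q_1}-\sqrt{q_2},\qquad M=\sqrt{q_1}+\sqrt{q_2},\qquad E=[-M,-m]\cup[m,M].$$

The logarithmic capacity of $E$ is $c=(q_1q_2)^{1/4}$. For integer systems of arbitrary order with spectrum in $E$ and $\|b\|\le B$, we prove that

$$\tau_k=c^{-k^2+O(k)},\qquad \Gamma_k=c^{\,k^2+O(k)}, \tag{3}$$

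with implied constants depending only on $q_1,q_2,B$. The examples that attain (3) have order at most $16(k+1)$. Their condition number is at most $M/m$, which can be arbitrarily near 1. For $q_1=2$, $q_2=1$ their entries are $0,\pm1$, with at most three nonzero entries in a row.

In the second class the order is $n$, and the entries of $A$ and $b$ are integers of modulus at most $H$. We prove that there are absolute constants $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$ and all integers $H\ge1$,

$$(nH)^{\gamma n^2}\le 1/\tau_n\le 2(nH)^{n^2+3n},\qquad (nH)^{\gamma n^2}\le\Gamma_n\le (nH)^{n^2}. \tag{4}$$

By comparison, the eigenvalues of such a matrix and its nonzero pivots in Gaussian elimination have modulus at least $(nH)^{-n}$. The singularity test of [2] must therefore resolve on the order of $n$ times as many digits as the corresponding test in elimination.

Later work on indefinite systems has mostly been directed at avoiding small denominators, either by orthogonal factorization [3] or by general two-dimensional steps [4], [5]. For a well-conditioned matrix, two consecutive Lanczos matrices cannot both be nearly singular [6], and we use a version of this fact in Lemma 1. It is also known that the best residual among the first $k$ is nearly minimal [7]. Our results concern the worst one. Bad behavior can be forced by a specially chosen real starting vector [8], but in our examples $b$ consists of three or four ones and otherwise zeros.

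For integer matrices, the closest results known to us are those of Alon and Vu [9] and of Abrams, Landau, Pommersheim and Srivastava [10]. The former give 0–1 matrices whose inverses have entries of size $n^{(1/2+o(1))n}$. The latter use the polynomials of Mignotte [11] to obtain nonsymmetric matrices with eigenvalue gaps at most $H^{-n^2/16+o(n^2)}$. We know of no earlier example with a quadratic exponent for the denominators or the residuals of (2). The general bounds in (3) and (4) follow from an estimate of Hankel determinants that goes back to Pólya [12]. The contribution here is the pair of constructions showing that they are sharp.

**2. The examples.** A prime on a matrix denotes its transpose.

*Example A: spectrum in $E$.* Let $N\ge1$, and let $n_1,\dots,n_{2N-1}$ be the alternating sequence $q_1,q_2,q_1,\dots,q_1$. Let $a$ be an integer with $a^2\le n_1\cdots n_{2N-1}$. Choose $8\times8$ integer matrices $C_1,\dots,C_{2N-1}$ such that

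$$C_j'C_j=n_jI, \tag{5a}$$

$$(C_1C_2\cdots C_{2N-1})_{11}=a. \tag{5b}$$

Their existence is proved in Lemma 3. Put

$$W(N,a)=\begin{bmatrix}0&C_1&&\\ C_1'&0&\ddots&\\ &\ddots&\ddots&C_{2N-1}\\ &&C_{2N-1}'&0\end{bmatrix},\qquad A=W(N,1)\oplus W(N+1,q_2).$$

In each summand, $b$ has a one in the first coordinate of the first block and a one in the first coordinate of the last block. Its other entries are zero. Thus $\|b\|=2$, the order of $A$ is $32N+16$, and the entries of $A$ have modulus at most $\sqrt{q_1}$.

*Example B: entries at most $H$.* By [9], for every large $s$ there is a nonsingular 0–1 matrix of order $s$ whose inverse has an entry of modulus at least $s^{2s/5}$. The bidiagonal matrix with ones on the diagonal and $H$ above it has an inverse with an entry of modulus $H^{s-1}$. Let $V$ be whichever of the two has the smaller least singular value $\delta$. Then

$$0<\delta\le (sH)^{-s/5}. \tag{6}$$

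The matrix

$$Z=\begin{bmatrix}0&V\\V'&0\end{bmatrix}$$

has the eigenvalue $\delta$. Choose a coordinate vector $e$ that is not orthogonal to the corresponding eigenspace.

Put $\ell=1000s+1$ and $L=5\ell$. Regard $Z$ as the adjacency matrix of a weighted graph, and identify vertices with coordinate vectors. Adjoin new vertices $f_0,\dots,f_{L-1}$ so as to form a path $f_0,f_1,\dots,f_{L-1},e$, and attach one new leaf to each $f_j$. All new edges have weight 1. With $W$ the resulting adjacency matrix, put

$$A=W\oplus W,\qquad b=(f_0+f_{3\ell})\oplus f_0.$$

The order of $A$ is $4s+20\ell$, and its entries lie in $\{0,1,\dots,H\}$.

**3. Proof of the general bounds.** In this section $m$ and $M$ are any positive lower and upper bounds for the moduli of the eigenvalues of $A$. Let $K_k$ be the span of $b,Ab,\dots,A^{k-1}b$, and let $d$ be the greatest dimension of these spaces. Orthonormalizing the sequence $b,Ab,\dots$ gives vectors $v_1,\dots,v_d$. For $k\le d$ let $T_k$ be the tridiagonal matrix with entries $(v_i,Av_j)$, $i,j\le k$, and let $\sigma_k$ be its least singular value. We set $\det T_0=1$ and $\sigma_0=M$.

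We take the following facts from [2, §3]. For $k\le d$ the directions $p_1,\dots,p_k$ span $K_k$. Distinct directions are $A$-orthogonal unless they form a hyperbolic pair, that is, unless they are consecutive singular directions generated together, in which case $(p_j,Ap_{j+1})\neq0$. The residual $r_{k+1}$ is defined unless $p_k$ is the first member of a pair. When it is defined, $x_{k+1}\in K_k$ and $r_{k+1}\perp K_k$.

It follows that $T_k$ is singular exactly when $p_k$ is the first member of a pair. Hence $r_k$ is defined exactly when $T_{k-1}$ is nonsingular, and $p_k$ is nonsingular exactly when both $T_{k-1}$ and $T_k$ are nonsingular.

Put $\mu_j=(b,A^jb)$ and

$$G_k=\det(\mu_{i+j})_{0\le i,j<k},\qquad D_k=\det(\mu_{i+j+1})_{0\le i,j<k},$$

with $G_0=D_0=1$. The polynomial $\pi_k(t)=\det(tI-T_k)$ minimizes $\|\pi(A)b\|$ among monic polynomials of degree $k$. If $\nu_k$ denotes the minimum, the usual formulas for Gram determinants give

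$$\det T_k=D_k/G_k,\qquad \nu_k^2=G_{k+1}/G_k. \tag{7}$$

LEMMA 1. *Let $1\le k\le d$. If $D_{k-1}\ne0$, then*

$$\|r_k\|=\sqrt{G_{k-1}G_k}\,/\,|D_{k-1}|. \tag{8}$$

*If also $D_k\ne0$, then*

$$\frac{m}{2M}\min(\sigma_{k-1},\sigma_k)\le|\rho_k|\le M^2\nu_{k-1}^2\left|\frac{D_{k-1}}{D_k}\right|, \tag{9a}$$

$$\|r_k\|=\frac1{\nu_{k-1}|\det T_k|}\left|\frac{D_k}{D_{k-1}}\right|. \tag{9b}$$

*Proof.* Orthogonality to $K_{k-1}$ gives $r_k=\pi_{k-1}(A)b/\pi_{k-1}(0)$. Together with (7), this proves (8) and (9b).

Let $p=p_k/\|p_k\|$ and $\xi=(p,v_k)$. Since $Ap$ is orthogonal to $K_{k-1}$, we can write $Ap=uv_k+wv_{k+1}$, the last term being absent if $k=d$. Then $\rho_k=\xi u$. In coordinates $T_kp=ue_k$, so that $\xi=u\det T_{k-1}/\det T_k$. As $|u|\le M$, the upper bound in (9a) follows from (7).

The equation $T_kp=ue_k$ also gives $|u|\ge\sigma_k$. Its first $k-1$ rows give $\sigma_{k-1}^2(1-\xi^2)\le M^2\xi^2$, whence $|\xi|\ge\sigma_{k-1}/(\sqrt2M)$. Finally $|w|=|(p,Av_{k+1})|\le M|\xi|$, so

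$$m^2\le\|Ap\|^2\le u^2+M^2\xi^2.$$

Thus either $|u|\ge m/\sqrt2$ or $|\xi|\ge m/(\sqrt2M)$. In each case the lower bound follows.

THEOREM 1. *Let $A$ and $b$ have integer entries. The following bounds hold for every residual $r_k$ that is defined and every nonsingular direction $p_k$.*

(a) *If the spectrum lies in the set $E$ of §1 and $\|b\|\le B$, then*

$$\|r_k\|\le(2MB)^{2k-1}c^{(k-1)^2},\qquad |\rho_k|\ge\tfrac12\,mM^{-k}(2MB)^{-2k}c^{-k(k-1)}.$$

(b) *If the order is $n$ and all entries of $A$ and $b$ have modulus at most $H$, then*

$$\|r_k\|\le(nH)^{n^2},\qquad|\rho_k|\ge\tfrac12(nH)^{-n^2-3n}.$$

*Proof.* We may assume $k\le d$, since $r_{d+1}=0$. Suppose that $\nu_j\le ah^j$ for all $j$, where $a,h\ge1$. Then $G_j\le a^{2j}h^{j(j-1)}$ by (7). A nonzero $D_j$ has modulus at least 1, because it is an integer. For such $j\ge1$,

$$\sigma_j\ge M^{1-j}|\det T_j|\ge M^{1-j}/G_j.$$

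Since $M\ge1$, Lemma 1 yields

$$\|r_k\|\le a^{2k-1}h^{(k-1)^2},\qquad|\rho_k|\ge\tfrac12\,mM^{-k}a^{-2k}h^{-k(k-1)}.$$

In case (a), the monic Chebyshev polynomial of degree $i$ for $[m^2,M^2]$ is bounded there by $2\big((M^2-m^2)/4\big)^i=2c^{2i}$. Evaluating it at $t^2$, and multiplying by $t$ for odd degrees, gives

$$\nu_{2i}\le2c^{2i}\|b\|,\qquad\nu_{2i+1}\le2Mc^{2i}\|b\|. \tag{10}$$

We may therefore take $a=2MB$ and $h=c$. In case (b) we take $a=h=M=nH$. We may also take $m=(nH)^{1-n}$, because $|\det A|\ge1$.

In view of (9), sharpness is a matter of making $D_{k-1}/D_k$ sufficiently small relative to $1/\nu_{k-1}$ and $1/\nu_{k-1}^2$ without making it zero. Both examples use the following identity, which is familiar from the inverse problem for Jacobi matrices [13], [8].

LEMMA 2. *Let $\chi$ be a monic polynomial with distinct zeros $\lambda_1,\dots,\lambda_k$, and let $w_1,\dots,w_k$ be nonzero. Let $\mathcal H_j$ be the Hankel determinant of order $j$ of the sequence $\sum_iw_i\lambda_i^h$, $h=0,1,\dots$. Then $\mathcal H_k\ne0$ and*

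$$\frac{\mathcal H_{k-1}}{\mathcal H_k}=\sum_{i=1}^k\frac1{w_i\,\chi'(\lambda_i)^2}.$$

*Proof.* By the Cauchy–Binet formula, $\mathcal H_j$ is a sum over the sets of $j$ zeros. Each set contributes the product of its weights times the square of its Vandermonde determinant. For $j=k$ there is one term, and omitting $\lambda_i$ divides that term by $w_i\chi'(\lambda_i)^2$.

**4. Proof of sharpness for a confined spectrum.** We return to the values of $m,M,c$ given in §1. The first lemma rests on an analogue of the classical factorization of integer quaternions.

LEMMA 3. *Integer matrices satisfying (5a) and (5b) exist.*

*Proof.* We first show that if $v\in\mathbb Z^8$ and the positive integer $q$ divides $(v,v)$, then $v=C\tilde v$, where $\tilde v\in\mathbb Z^8$ and $C$ is an integer matrix with $C'C=qI$. Since then $(\tilde v,\tilde v)=(v,v)/q$, it suffices to treat prime $q$.

If $q=2$, the coordinates of $v$ can be grouped into four pairs of equal parity. On each pair we use the block $\begin{bmatrix}1&1\\1&-1\end{bmatrix}$.

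If $q$ is odd, choose $i,j$ with $i^2+j^2\equiv-1\pmod q$. The vectors $(1,0,i,j)$ and $(0,1,-j,i)$ span a totally isotropic plane in $\mathbb F_q^4$. Hence $\mathbb F_q^8$ has a totally isotropic subspace of dimension 4, and by Witt's theorem [14] it has one containing $v$ modulo $q$. Let $\Lambda\subset\mathbb Z^8$ be the inverse image of this subspace. It has index $q^4$, and all its inner products are divisible by $q$. Therefore $q^{-1/2}\Lambda$ is an integral lattice of determinant 1. This lattice contains $\sqrt q\,e_1$, whose squared length is odd.

By Mordell's theorem [15], the only positive definite integral lattices of rank 8 and determinant 1 are, up to isometry, $\mathbb Z^8$ and the even lattice $E_8$. So $\Lambda$ has an orthogonal basis of vectors of squared length $q$. We take these as the columns of $C$.

Now use the four-square theorem to choose $v\in\mathbb Z^8$ with first coordinate $a$ and $(v,v)=n_1\cdots n_{2N-1}$. Repeated factorization gives $v=C_1\cdots C_{2N-1}\tilde v$, where (5a) holds and $\tilde v$ is an integer vector of length 1. Multiplying $C_{2N-1}$ on the right by a signed permutation matrix, we may assume $\tilde v=e_1$. This gives (5b).

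Let $J$ be the tridiagonal matrix of order $2N$ with zero diagonal and off-diagonal entries $\sqrt{n_1},\dots,\sqrt{n_{2N-1}}$. Write $y=t^2$. The leading minors of $tI-J$ of orders $2j$ and $2j+1$ are $R_j(y)$ and $tQ_j(y)$, where $R_0=Q_0=1$, $Q_{-1}=0$, and

$$R_j=Q_j+q_2Q_{j-1},\qquad R_{j+1}=yQ_j-q_1R_j. \tag{11}$$

We use (11) to define these monic polynomials for all $j$. Elimination gives

$$Q_{j+1}=(y-q_1-q_2)Q_j-q_1q_2Q_{j-1}.$$

Thus $Q_j$ is the monic Chebyshev polynomial of the second kind for $[m^2,M^2]$. Its zeros are simple and lie in that interval, and

$$Q_j^2-Q_{j+1}Q_{j-1}=(q_1q_2)^j. \tag{12}$$

LEMMA 4. *In Example A the spectrum of $A$ lies in $E$, and as $t\to\infty$,*

$$\sum_{j\ge1}\mu_jt^{-j}=\frac{4q_1Q_{N-1}(t^2)+2t}{Q_N(t^2)}+O(t^{-4N}). \tag{13}$$

*Proof.* Let $\Theta$ be the block diagonal orthogonal matrix whose $j$th block is $C_1\cdots C_{j-1}/\sqrt{n_1\cdots n_{j-1}}$. Then $\Theta\,W(N,a)\,\Theta'=J\otimes I$. The matrix $J$ is $\sqrt{q_1}$ times a permutation matrix plus a matrix of norm at most $\sqrt{q_2}$. Its spectrum therefore lies in $E$, for every $N$.

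The same similarity gives the corner blocks of $(tI-W(N,a))^{-1}$. The first and last diagonal blocks are $(tQ_{N-1}/R_N)I$, and the upper right block is $C_1\cdots C_{2N-1}/R_N$. By (5b), the choice of $b$, and (11),

$$\sum_{j\ge1}\mu_jt^{-j}=t\,\big(b,(tI-A)^{-1}b\big)-4=2q_1\left(\frac{R_{N-1}}{R_N}+\frac{R_N}{R_{N+1}}\right)+\frac{2t}{R_N}\left(1+q_2\frac{R_N}{R_{N+1}}\right). \tag{14}$$

From (11) and (12) we have, for $j\ge1$,

$$\frac{R_{j-1}}{R_j}-\frac{Q_{j-1}}{Q_j}=-\frac{q_2(q_1q_2)^{j-1}}{R_jQ_j},\qquad\frac{Q_j}{Q_{j+1}}-\frac{Q_{j-1}}{Q_j}=\frac{(q_1q_2)^j}{Q_jQ_{j+1}}.$$

Hence both $R_{N-1}/R_N$ and $R_N/R_{N+1}$ equal $Q_{N-1}/Q_N+O(y^{-2N})$. In particular, the last parenthesis in (14) equals $R_N/Q_N+O(y^{-2N})$. Substitution proves (13).

LEMMA 5. *In Example A, let $k=2N$ and $Y=4q_1^{N+1}q_2^{N-1}$. Then $D_k\ne0$ and*

$$\frac{D_{k-1}}{D_k}=-\frac1{2Q_N(Y)}. \tag{15}$$

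*Proof.* Write the fraction in (13) as $S(t)/P(t)$, with $P(t)=Q_N(t^2)$. The polynomial $P$ has $k$ simple zeros $\lambda$, symmetric about the origin. By (13) and partial fractions,

$$\mu_{j+1}=\sum_\lambda\frac{S(\lambda)}{P'(\lambda)}\,\lambda^j,\qquad0\le j\le2k-2.$$

These are all the moments that occur in $D_{k-1}$ and $D_k$.

At a zero of $P$, (12) gives $Q_{N-1}(\lambda^2)^2=(q_1q_2)^{N-1}$. Consequently

$$S(\lambda)S(-\lambda)=4(Y-\lambda^2).$$

This is positive, since $Y\ge4q_1^2\ge8q_1>2M^2$. Lemma 2 therefore applies, and shows that $D_k\ne0$ and

$$\frac{D_{k-1}}{D_k}=\sum_\lambda\frac1{S(\lambda)P'(\lambda)}=\sum_\lambda\frac{4q_1Q_{N-1}(\lambda^2)-2\lambda}{4(Y-\lambda^2)\cdot2\lambda\,Q_N'(\lambda^2)}.$$

The terms containing $Q_{N-1}$ are odd in $\lambda$ and cancel in pairs. If $y_1,\dots,y_N$ are the zeros of $Q_N$, what remains is

$$-\frac12\sum_{i=1}^N\frac1{(Y-y_i)Q_N'(y_i)}=-\frac1{2Q_N(Y)}.$$

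THEOREM 2. *In Example A, with $k=2N$, the direction $p_k$ is generated and is nonsingular, and*

$$0<|\rho_k|\le\frac{8M^4c^{2k-4}}{Q_N(Y)},\qquad\|r_k\|\ge\frac{Q_N(Y)}{2M^{k+1}c^{k-2}}, \tag{16}$$

*where $Q_N(Y)\ge c^{k^2}$. Consequently (3) holds for all integers $q_1>q_2\ge1$ and all $B\ge2$.*

*Proof.* Since $D_k\ne0$, the vectors $b,\dots,A^{k-1}b$ are independent, so $k\le d$. By (15) we also have $D_{k-1}\ne0$, so $p_k$ is nonsingular. By (10), $\nu_{k-1}\le4Mc^{k-2}$. Inserting this, (15), and $|\det T_k|\le M^k$ in (9) gives (16). Moreover

$$Q_N(Y)\ge(Y-M^2)^N\ge(Y/2)^N\ge(q_1q_2)^{N^2}=c^{k^2}.$$

Together with Theorem 1(a), this proves (3) for even $k$. The odd case follows because $\tau_k$ and $\Gamma_k$ are monotone in $k$.

**5. Proof of sharpness for bounded entries.** For fixed $H\ge 1$, Example A gives an exponent of order $n^2$. Example B supplies the remaining factor $\log n$. The idea, as in Mignotte's polynomials [11], is to raise a number that is already very small to a power proportional to $n$. Throughout this section $s$ exceeds a sufficiently large absolute constant, and $\Omega=sH+4$.

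We have $\|W\|\le\Omega-1$. Also $W$ is nonsingular. Indeed, if $W\psi=0$, the rows belonging to the new leaves show that $\psi$ vanishes at every $f_j$. The rows of $Z$ then show that it vanishes at the original vertices, and the remaining rows show that it vanishes at the new leaves.

Consider the function

$$g(t)=\big(e,(tI-Z)^{-1}e\big)=\sum_i\frac{a_i}{t-\theta_i},\qquad a_i>0,\quad\sum_ia_i=1.$$

It has a pole at $\delta$ and none at 0, and the block form of $Z$ makes it odd. Write $g=g_1/g_0$ with $g_0,g_1$ monic and coprime. Then $g_0$ is even and $g_1$ is odd. Both have integer coefficients by Gauss's lemma, degree at most $2s$, and zeros of modulus at most $\Omega-1$. So the sum of the moduli of the coefficients of each is at most $\Omega^{2s}$. By the Schwarz inequality $-g'\ge g^2$, and hence on the real line

$$\Delta:=g_0'g_1-g_0g_1'\ge g_1^2. \tag{17}$$

The resultant of $g_0$ and $g_1$ is a nonzero integer. It equals $h_0g_0+h_1g_1$, where $h_0,h_1$ have degree less than $2s$ and their coefficients are cofactors of the Sylvester matrix. By Hadamard's inequality these cofactors have modulus at most $\Omega^{8s^2}$. Therefore, for real $|t|\le\Omega-1$,

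$$g_0(t)^2+g_1(t)^2\ge\tfrac12\,\Omega^{-16s^2-4s}\ge(sH)^{-20s^2}. \tag{18}$$

Define $U_{-1}=0$, $U_0=1$ and $U_{j+1}(z)=zU_j(z)-U_{j-1}(z)$. The zeros of $U_j$ are symmetric about 0 and lie in $(-2,2)$. With $z=t-1/t$, put

$$\varphi_j(t)=g_0(t)U_j(z)-g_1(t)U_{j-1}(z)\quad(j\ge0),\qquad\varphi_{-1}=g_1,$$

so that $\varphi_0=g_0$ and $\varphi_{j+1}=z\varphi_j-\varphi_{j-1}$. Finally put

$$\chi(t)=t^L\varphi_L(t),\qquad\omega(t)=(1+t^{-2})\sum_{j=0}^{L-1}\varphi_j(t)^2+\Delta(t).$$

Both functions are even, and $\chi$ is a monic polynomial with $|\chi(0)|=|g_0(0)|\ne0$.

LEMMA 6. *The zeros of $\chi$ are simple, and they are the eigenvalues of $W$ whose eigenspaces are not orthogonal to $f_0$. If $w(\lambda)$ is the squared length of the projection of $f_0$ on such an eigenspace, then*

$$w(\lambda)\chi'(\lambda)^2=\lambda^{2L}\omega(\lambda). \tag{19}$$

*The least positive zero $\varepsilon$ of $\chi$ satisfies $\varepsilon<\delta$.*

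*Proof.* Eliminate the new leaves and the vertices of $Z$ from $tI-W$. This leaves a tridiagonal matrix with diagonal $z,\dots,z,z-g$ and off-diagonal entries $-1$. Its trailing minor of order $j$ is $\varphi_j/g_0$. Hence

$$\big(f_0,(tI-W)^{-1}f_0\big)=\varphi_{L-1}/\varphi_L=t^L\varphi_{L-1}/\chi.$$

The last fraction is in lowest terms: $\chi(0)\ne0$, and by the recurrence a common nonzero root of $\varphi_L$ and $\varphi_{L-1}$ would be a common root of $g_0$ and $g_1$. This proves the first assertion, and taking residues gives

$$w(\lambda)\chi'(\lambda)^2=\lambda^{2L}\varphi_{L-1}(\lambda)\varphi_L'(\lambda).$$

Differentiating the recurrence gives

$$\varphi_{j+1}'\varphi_j-\varphi_{j+1}\varphi_j'=(1+t^{-2})\varphi_j^2+\varphi_j'\varphi_{j-1}-\varphi_j\varphi_{j-1}'.$$

Summation yields $\varphi_L'\varphi_{L-1}-\varphi_L\varphi_{L-1}'=\omega$, and (19) follows.

Let $\theta\le\delta$ be the least positive pole of $g$. On $(0,\theta)$ we have $z<-2$, so the function $U_L(z)/U_{L-1}(z)-g(t)$ is continuous there. It tends to $-\infty$ at 0 and to $+\infty$ at $\theta$. It therefore has a zero, which is a zero of $\chi$.

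Put $\eta=\varepsilon^{\ell/10}$. By (6) and the choice of $\ell$,

$$\eta\le\varepsilon^{100s}\le(sH)^{-20s^2}. \tag{20}$$

For large $s$, each of $\varepsilon^{-1}$, $\Omega^s$ and $C^s$, where $C$ is any fixed absolute constant, is at most $\varepsilon^{-10}$. *A product of a bounded number of such factors is thus at most $\eta^{-1}$.* We use this remark several times below.

LEMMA 7. *At every zero $\lambda$ of $\chi$ we have $\omega(\lambda)\ge\eta$. Moreover $\omega(\varepsilon)\le\eta^{-1}$.*

*Proof.* By (17), $\omega\ge g_0^2+g_1^2$. The first assertion follows from (18) and (20).

At $t=\varepsilon$ we have $\varphi_L=0$, so the recurrence gives $\varphi_j=\varphi_{L-1}U_{L-1-j}(z)$. Since $|z|>2$, the numbers $|U_i(z)|$ increase with $i$. Hence $|\varphi_j|\le|\varphi_0|\le\Omega^{2s}$ for $0\le j<L$. Also $\Delta(\varepsilon)\le4s\Omega^{4s}$. Therefore

$$\omega(\varepsilon)\le(2L\varepsilon^{-2}+4s)\,\Omega^{4s}\le\eta^{-1}.$$

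THEOREM 3. *For all sufficiently large $s$, uniformly in $H\ge1$, the last direction $p_d$ in Example B is nonsingular, and*

$$0<|\rho_d|\le(sH)^{-120s^2},\qquad\|r_d\|\ge(sH)^{120s^2}.$$

*Consequently (4) holds.*

*Proof.* If $W\psi=\lambda\psi$, the equations at the path and its leaves give $(\psi,f_j)=U_j(\lambda-1/\lambda)(\psi,f_0)$. Put $u=u(\lambda)=U_{3\ell}(\lambda-1/\lambda)$. This is an odd function of $\lambda$, because $\ell$ is odd. The squared length of the projection of $b$ on the eigenspace of $A$ for $\lambda$ is

$$w(\lambda)\big((1+u)^2+1\big).$$

So the eigenvalues present in $b$ are exactly the zeros of $\chi$. Hence $d=\deg\chi\le 2s+2L$ and $|\det T_d|=|\chi(0)|\le\Omega^{2s}$.

Apply Lemma 2 to these weights, and then to these weights multiplied by $\lambda$. Using (19), and combining $\lambda$ with $-\lambda$ in the second sum, we obtain $D_d\neq 0$ and

$$\frac1{\nu_{d-1}^2}=\frac{G_{d-1}}{G_d}=\sum_\lambda\frac1{\lambda^{10\ell}\,\omega(\lambda)\,(u^2+2u+2)}, \tag{21a}$$

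$$\frac{D_{d-1}}{D_d}=\sum_{\lambda>0}\frac{-4u}{\lambda^{10\ell+1}\,\omega(\lambda)\,(u^4+4)}. \tag{21b}$$

Suppose that $0<\lambda\le1/5$, and let $z=\lambda-1/\lambda$. The location of the zeros of $U_{3\ell}$ gives $(|z|-2)^{3\ell}\le-u\le|z|^{3\ell}$, and hence

$$2\le(2\lambda)^{-3\ell}\le-u\le\lambda^{-3\ell}. \tag{22}$$

All terms of (21a) are positive. Keeping only the term $\lambda=\varepsilon$, for which $u^2+2u+2\le u^2$, we find from (22) and Lemma 7 that

$$\nu_{d-1}^{-2}\ge\varepsilon^{-4\ell}\eta=\eta^{-39}. \tag{23}$$

By (22), each term of (21b) with $\lambda\le1/5$ is positive and lies between $\lambda^{-\ell-1}/\omega(\lambda)$ and $2^{9\ell+2}\lambda^{-\ell-1}/\omega(\lambda)$. The sum of these terms is at least $\varepsilon^{-\ell}\eta=\eta^{-9}$. It is at most

$$d\,2^{9\ell+2}\varepsilon^{-\ell-1}\eta^{-1}\le\eta^{-12}.$$

Since $4|u|\le u^4+4$, the terms with $\lambda>1/5$ have total modulus at most $d\,5^{10\ell+1}\eta^{-1}\le\eta^{-2}$. Therefore

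$$0<D_{d-1}/D_d\le2\eta^{-12}. \tag{24}$$

In particular $p_d$ is nonsingular. Substituting (23) and (24) in (9), we get

$$|\rho_d|\le2\Omega^2\eta^{27}\le\eta^6,\qquad\|r_d\|\ge\frac{\eta^{-15/2}}{2\Omega^{2s}}\ge\eta^{-6}.$$

The stated bounds follow from (20).

Given a large $n$, take the largest $s$ with $4s+20\ell\le n$. Bring the order up to $n$ by adjoining an identity block to $A$ and zeros to $b$, which does not affect the iteration. Then $s$ is at least a fixed multiple of $n$, and $sH\ge(nH)^{1/2}$. This gives the lower bounds in (4). The upper bounds are Theorem 1(b).

**6. Numerical size of the effect.** Take $q_1=10^4$ and $q_2=1$ in Example A. The entries are then integers between $-100$ and $100$, as in the experiments of [2]. All eigenvalues have modulus between 99 and 101, so the condition number is less than 1.03. Here $c=10$, $Y=4\cdot10^{2k+4}$ and $Q_N(Y)\ge3^{k/2}10^{k^2+2k}$. For every even $k$, (16) gives a system of order $16(k+1)$ with

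$$0<|\rho_k|\le10^{5-k^2},\qquad\|r_k\|\ge10^{k^2-k}.$$

At order 80 there is already a nonsingular direction with $|\rho_4|\le10^{-11}$. At order 336 we have $0<|\rho_{20}|\le10^{-395}$ and $\|r_{20}\|\ge10^{380}$. Both numbers lie outside the range of IEEE double precision.

These results concern the exact classification of directions, on which the termination proof in [2] depends. They do not say that a wrong classification prevents useful approximate convergence, and they place no limit on methods such as those of [3] and [4], which need not form the large iterate.

Two questions remain open. We have not determined the best constant $\gamma$ in (4), and the one supplied by Example B is very small. We also do not know whether the law (3), with $c$ the capacity, extends to spectral sets of capacity greater than 1 other than the symmetric pairs of intervals treated here.
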